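# One Strong Feature per Cluster: Iterative Feature Selection Attains the Information Limit in a Latent Manifold Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative feature selection rests on the hope that a few strong features can unlock many weak ones. We determine exactly how far this goes in a nonlinear rare/weak model. The clusters are the components of an unknown compact manifold, the samples are uniform on it, and the noise is standard Gaussian. The weak features are narrow bumps with a common shape, common height $\tau$ and uniform centers. Suppose a bump covers about $m$ of the $n$ samples and a sample meets about $s$ of the $p$ features, with polynomial scalings. Then the threshold is
$$\tau_*^2=\frac{2\log(p/s)}{m}+\frac{2\log(n/m)}{s}.$$
Above $\tau_*$ by any fixed factor, a polynomial-time iteration of screening and local embedding recovers the labels, the influential features and the mean matrix with vanishing relative error. It needs the values of $(m,s,\tau)$ and one sufficiently wide strong feature per cluster. Below $\tau_*$ by any fixed factor, no procedure estimates the mean matrix nontrivially. When $m\asymp s$, the same holds for the labels and the features.

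In the sparse regime with $m\asymp s$, two further results hold up to a polynomial factor above $\tau_*$. Without the strong features, feature selection is hard under a partite planted clique hypothesis. With them, all polynomial estimators of degree $p^c$ still fail, for a small $c>0$.

## 1 INTRODUCTION

In high-dimensional clustering we observe $X_1,\dots,X_n\in\mathbb R^p$ and look for hidden labels $\ell\in[K]^n$. Usually only a small set $I$ of influential features is informative, and finding $I$ matters as much as finding $\ell$.

Influential features differ in strength. A few can be seen on their own, while most become visible only after something is known about the samples. Ma, Wang and Fan (2026) built i-IF-Learn on this observation. It starts from the strong features and then alternates between embedding the samples and screening the features. In their experiments it does best with a nonlinear embedding. Their theory treats Gaussian mixtures and assumes that the current labels already carry enough signal about every influential feature. They name cluster-specific features as a direction for future work.

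This leaves a basic question open. Suppose each weak feature is active on a small part of a nonlinear structure, as a gene may be active in one stage of a developmental trajectory. The strong features then have no direct relation to most weak ones. How weak can those features be for iteration still to find them? Can it run for many rounds on the same data without amplifying its own errors?

We answer both questions in a latent manifold model. One strong feature per cluster suffices for iteration to reach the information-theoretic limit, including its constant.

### 1.1 Related Work

IF-PCA is due to Jin and Wang (2016), and Jin, Ke and Wang (2017) found the phase diagram of the linear rare/weak model. Sparse clustering has statistical–computational gaps (Löffler et al., 2022; Even et al., 2025). Pseudo-labels (Liu et al., 2023), labeled samples (Azar and Nadler, 2024) and decaying signal profiles (Xu et al., 2026) are known to help in sparse low-rank problems. Our mean matrix has polynomially large effective rank.

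The value $\tau_*$ is the scan boundary of Butucea and Ingster (2013) for a single $m\times s$ submatrix. For sparse submatrices, reaching it is hard under planted clique assumptions (Ma and Wu, 2015; Brennan et al., 2018).

The closest models with hidden geometry are graphs on a circle. Ding et al. (2019) obtain sharp thresholds for subpolynomial bandwidths using maximum likelihood. For polynomial bandwidths, Mao, Wein and Zhang (2023, 2024) locate the information limit up to a logarithmic factor and exhibit a low-degree gap. Our model is a rectangular Gaussian relative of these in any dimension. We obtain the sharp constant at polynomial bandwidth and, given the strong features, attain it efficiently.

The mechanism is a decoding wave started from a seed. This idea comes from spatial coupling in coding and compressed sensing (Kudekar et al., 2011; Krzakala et al., 2012; Donoho et al., 2013), and Barbier et al. (2016) used it for rank-one estimation. Propagation also reaches sharp limits in geometric community detection (Gaudio et al., 2024). In those works the geometry is designed or observed. Here it is the unknown, and it must be learned as the wave moves. Exploring a manifold through a net of local clusters appears in Huang et al. (2024).

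Our polynomial lower bound adapts the methods of Schramm and Wein (2022) and Sohn and Wein (2025). Other problems where algorithms beat low-degree polynomials are given by Koehler and Mossel (2022), Buhai et al. (2025), Jia and Vijayaraghavan (2026) and S. Mao (2026).

### 1.2 Our Contribution

All results concern the model of Section 3.

- **An algorithm that reaches $\tau_*$.** Given $(m,s,\tau)$ and one sufficiently wide strong feature per cluster, a localized iteration recovers the labels, features and means above $\tau_*$ (Theorem 3.1). It does not know the manifold, its dimension or the bump shape.
- **A matching converse.** Below $\tau_*$ the mean matrix cannot be estimated. Nor can the features when $m=O(s)$, or the labels when $s=O(m)$ (Theorem 3.2).
- **The role of the strong features.** Feature selection remains statistically possible above $\tau_*$ without them. In a sparse regime it becomes hard under a partite planted clique hypothesis (Theorem 3.3).
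- **The role of iteration.** Under an explicit weak-signal condition, polynomial estimators of polynomially large degree fail even when given the strong features (Theorem 3.4).

The constant has a simple explanation. Put
$$a=\frac{2\log(p/s)}{\tau^2m},\qquad b=\frac{2\log(n/m)}{\tau^2s},\qquad\text{so that } a+b=\frac{\tau_*^2}{\tau^2}.\tag{1}$$
A feature can be recognized once a fraction $a$ of its energy lies on samples already placed. A sample can be placed once a fraction $b$ of its energy lies on features already recognized.

Consider a flat front, and shift the frontier of the features against that of the samples. By symmetry of the bump, the fractions available at the two frontiers always add up to one. So some shift lets both advance precisely when $a+b<1$. The same identity, used in the chain rule for mutual information, gives the converse.

### 1.3 Organization

Section 2 describes the algorithm. Section 3 gives the model and the theorems, and Section 4 discusses their limits. All proofs are in Appendix A.

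## 2 ALGORITHM: LOCAL ITERATIVE FEATURE SELECTION

The inputs are the data and $(m,s,\tau)$, with $a+b<1$. Set
$$\lambda=\log p,\quad k=\lceil\log\log\lambda\rceil,\quad \Delta=\frac{1-a-b}{4},\quad \sigma=\tau\sqrt m,\quad \Lambda=\tau^2ms .$$
After the strong columns are set aside, the data matrix $X\in\mathbb R^{n\times p}$ has rows $X_i$ and columns $x_j$.

The algorithm keeps a queue of *seeds*. A seed is a set $R$ of samples and a set $H$ of features, together with a cluster label.

> **Algorithm 1.** Start with $\hat I=\emptyset$, $\hat M=0$ and arbitrary labels $\hat\ell$.
>
> **Stage 1: Initialization.** Queue one seed for each strong column (Section 2.1).
>
> **Stage 2: Iterative Loop.** While the queue is nonempty, remove a seed $(R,H)$, set $J=H$, and do the following.
>
> 1. *Fill.* Repeat $k$ times: $J\leftarrow \mathrm{IF}(P_{R,J})$.
> 2. *Grow.* Repeat $k^2$ times: $(R,J)\leftarrow(\mathrm{IS}(Q_{R,J}),\mathrm{IF}(P_{R,J}))$.
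> 3. *Record.* Put $w_j=P_{R,J}x_j/\sigma$ for $j\in J\cup H$. Add $H$ to $\hat I$. For $j\in H$, set $\hat M_j=\sigma w_j\mathbf 1\{\|w_j\|\le2\}$. Give the samples in $R$ the label of the seed.
> 4. *Move.* Queue new seeds with the same label (Section 2.3).

### 2.1 Initialization

Declare a column $y$ strong if one of its entries exceeds $\lambda^{3/4}$. Put $R=\{i:y_i>\lambda^{3/4}\}$, and give each $i\in R$ the pseudo-label $\lfloor ky_i/\lambda\rfloor$. Let $P_0$ be the orthogonal projection onto the span of the indicator vectors of these groups. The seed is $(R,\mathrm{IF}(P_0))$, with a new cluster label.

### 2.2 Embedding and Screening

Take the singular vectors of the submatrix $X_{R,J}$ whose singular values exceed $\sqrt\Lambda/k$, and pad them with zeros. Let $P_{R,J}$ and $Q_{R,J}$ be the projections onto the left and right ones, respectively. Features and samples are selected by
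$$\mathrm{IF}(P)=\{j\in[p]:\|Px_j\|^2>(a+\Delta)\tau^2m\},$$
$$\mathrm{IS}(Q)=\{i\in[n]:\|QX_i\|^2>(b+\Delta)\tau^2s\}.$$

### 2.3 Moving and Stopping Criteria

Call $j\in H$ a *candidate* if at least $s/k$ members $j'$ of $H$ have $\|w_{j'}-w_j\|\le0.02$. Go through the candidates in any order. If $w_j$ is farther than $0.1$ from every landmark created so far, make it a *landmark* and put
$$H'=\{j'\in J:\|w_{j'}-w_j\|\le0.5\}.$$
For $B\subset J$ and $A\subset R$, define
$$\mathrm{Nb}(B)=\Big\{i\in R:\sum_{j\in B}X_{ij}>\frac{\tau s}{k}\Big\},\qquad \mathrm{Nb}(A)=\Big\{j\in J:\sum_{i\in A}X_{ij}>\frac{\tau m}{k}\Big\}.$$
The seed of the new landmark is $(\mathrm{Nb}^{2k+1}(H'),H')$.

The algorithm stops when the queue is empty or $n$ landmarks have been created. It therefore runs in polynomial time.

## 3 MODEL ASSUMPTIONS AND THEORETICAL GUARANTEES

Fix a smooth compact $d$-dimensional Riemannian manifold $\mathcal M$ without boundary, of volume one. Its connected components $\mathcal M_1,\dots,\mathcal M_K$ are the clusters, and $K=1$ is allowed. Fix a Lipschitz function $\psi$ that is strictly decreasing on $[0,1]$, vanishes on $[1,\infty)$, and has $\int_{\mathbb R^d}\psi(\|y\|)^2dy=1$.

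For a bandwidth $h$, write $|x-y|$ for the geodesic distance **divided by $h$**. It is infinite between components.

The latent positions $\theta_1,\dots,\theta_n$ are uniform on $\mathcal M$, and $\ell_i$ is the component containing $\theta_i$. Each $j\in[p]$ belongs to $I$ with probability $\varepsilon$ and has a uniform center $u_j$. The weak and null features form the matrix
$$X=M+Z,\qquad M_{ij}=\tau\,\psi(|\theta_i-u_j|)\,\mathbf 1\{j\in I\}.$$
There are also $K$ strong features. For fixed points $o_l\in\mathcal M_l$ and a fixed width $\rho$,
$$S_{il}=\lambda\,\psi(|\theta_i-o_l|/\rho)+Z'_{il}.$$
The entries of $Z$ and $Z'$ are standard normal. The positions, centers, memberships and noise entries are all independent.

Put $m=nh^d$ and $s=p\varepsilon h^d$. Throughout, $p\to\infty$ and, for a fixed $c_0>0$,
$$n\le p^{1/c_0},\qquad m,s\ge p^{c_0},\qquad h,\varepsilon\le p^{-c_0},\qquad 0<\tau\le1.\tag{2}$$
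In particular, the strong features are pure noise on all but a polynomially small fraction of the samples. Let $\mathrm{Err}(\hat\ell,\ell)$ be the fraction of wrong labels under the best permutation.

**Theorem 3.1.** *Assume (2) and fix $r>1$. There is $\rho_0=\rho_0(r,\psi,\mathcal M)$ such that, if $\rho\ge\rho_0$ and $\tau^2\ge r\tau_*^2$, then with probability $1-o(1)$ Algorithm 1 gives*
$$\mathrm{Err}(\hat\ell,\ell)=o(1),\qquad|\hat I\triangle I|=o(|I|),\qquad\|\hat M-M\|_F^2=o(\|M\|_F^2).$$

The converse applies to all procedures, including those that know $\mathcal M$, $\psi$ and every parameter.

**Theorem 3.2.** *Assume (2), fix $0<r<1$ and $\rho>0$, and let $\tau^2\le r\tau_*^2$. For any estimators based on $(X,S)$:*

1. $\mathbb E\|\hat M-M\|_F^2\ge(1-o(1))\,\mathbb E\|M\|_F^2$.
2. *If $m=O(s)$, then* $\mathbb E|\hat I\triangle I|\ge(1-o(1))\,\mathbb E|I|$.
3. *If $s=O(m)$, then* $\mathrm{Err}(\hat\ell,\ell)\ge1-\max_l\mathrm{vol}(\mathcal M_l)-o(1)$ *with probability $1-o(1)$.*

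So when $m\asymp s$, all three tasks pass from impossible to solvable in polynomial time at the same point.

The next result uses a form of the partite bipartite planted clique conjecture of Brennan and Bresler (2020).

**Hypothesis PC.** Take a random $N_1\times N_2$ bipartite graph with edge probability $1/2$, whose left side is divided into $k_1$ known equal parts. Under the alternative, one uniform vertex from each part is joined to all of a uniform set of $k_2$ right vertices. If $N_1,N_2$ are polynomially related and $k_i\le N_i^{1/2-c}$ for a fixed $c>0$, then no randomized polynomial-time test has vanishing total error.

As usual in Gaussian reductions, we allow real arithmetic and Gaussian sampling. We also suppose that one can sample from $\mathcal M$ and evaluate $\psi(|x-y|)$ efficiently, as for flat tori and piecewise linear $\psi$.

**Theorem 3.3.** *Assume (2), and suppose that only $X$ is observed.*

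1. *If $\tau^2\ge r\tau_*^2$ for a fixed $r>1$, then some estimator has $|\hat I\triangle I|=o(|I|)$ with probability $1-o(1)$.*
2. *Assume Hypothesis PC. Suppose $p\varepsilon\le p^{1/2-c}$ and $\tau^2\le p^{-c}\min(1,n/m^2)$ for a fixed $c>0$. Then no polynomial-time estimator has $|\hat I\triangle I|\le|I|/10$ with probability $1-o(1)$.*

The last result needs no hardness hypothesis, and the strong features are present.

**Theorem 3.4.** *Assume (2), and let the degree $D\geq 1$ satisfy*
$$Dh\to0,\qquad D^4\tau^2\max(1,m^2/n,s^2/p)\to0 .$$
*Let $\chi$ be $M_{ij}$, or $\mathbf 1\{j\in I\}$, or $\mathbf 1\{\ell_i=\ell_{i'}\}$ with $i\ne i'$ and $K\ge2$. Then every polynomial $f$ of degree at most $D$ in the entries of $(X,S)$ has*
$$\mathbb E(f-\chi)^2\ge(1-o(1))\operatorname{Var}\chi .$$

For example, take $n=p\varepsilon=p^{0.4}$, $m=s=p^{0.2}$ and $d\le4$. Then $\tau_*^2=2p^{-0.2}\log p$, and Algorithm 1 succeeds at $\tau=1.01\tau_*$ for a large constant $\rho$. At this strength, all polynomials of degree $p^{0.04}$ fail. If the $K$ strong columns are deleted, Hypothesis PC rules out efficient feature selection even at $\tau=p^{-0.001}$.

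Screening by the $F$-statistic of the *true* cluster labels also fails at $\tau=1.01\tau_*$, because its noncentrality is $O(\tau^2m^2/n)=o(1)$. The features are found through the local geometry within each cluster.

## 4 DISCUSSION

In this model, a few strong features turn a hard problem into one that is tractable down to the information limit. They supply only $o(n)$ nats of information, and their value is computational. Errors do not build up, although the same data are used in polynomially many rounds. In the proof of Lemma A.1, one round takes an error fraction $\lambda^{-1/2}$ to $\lambda^{-1+o(1)}$, whichever samples and features are in error.

The results have clear limits. The formula for $\tau_*$ uses uniform sampling, bumps of a common shape and height, and independent noise of known variance. Algorithm 1 is a localized procedure designed for the proof, and we make no claim about the published i-IF-Learn implementation. Our error bounds decay slowly, and we report no experiments. Two natural next steps are to allow unequal heights and densities, and to replace the inputs $(m,s,\tau)$ by data-driven thresholds such as Higher Criticism.

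## References

- Azar, E. and Nadler, B. (2024). Semi-supervised sparse Gaussian classification: provable benefits of unlabeled data. arXiv:2409.03335.
- Barbier, J., Dia, M., Macris, N., Krzakala, F., Lesieur, T. and Zdeborová, L. (2016). Mutual information for symmetric rank-one matrix estimation: a proof of the replica formula. *NeurIPS*.
- Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*.
- Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. arXiv:1806.07508.
- Buhai, R.-D., Hsieh, J.-T., Jain, A. and Kothari, P. (2025). The quasi-polynomial low-degree conjecture is false. *FOCS*.
- Butucea, C. and Ingster, Y. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli* 19.
- Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.* 8.
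- Ding, J., Wu, Y., Xu, J. and Yang, D. (2019). Consistent recovery threshold of hidden nearest neighbor graphs. arXiv:1911.08004.
- Donoho, D., Javanmard, A. and Montanari, A. (2013). Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. *IEEE Trans. Inf. Theory* 59.
- Even, B., Giraud, C. and Verzelen, N. (2025). Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.
- Gaudio, J., Guan, C., Niu, X. and Wei, E. (2024). Exact label recovery in Euclidean random graphs. arXiv:2407.11163.
- Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51.
- Huang, H., Jiradilok, P. and Mossel, E. (2024). Reconstructing the geometry of random geometric graphs. *COLT*.
- Jia, H. and Vijayaraghavan, A. (2026). Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.
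- Jin, J., Ke, Z. T. and Wang, W. (2017). Phase transitions for high dimensional clustering and related problems. *Ann. Statist.* 45.
- Jin, J. and Wang, W. (2016). Influential features PCA for high dimensional clustering. *Ann. Statist.* 44.
- Koehler, F. and Mossel, E. (2022). Reconstruction on trees and low-degree polynomials. *NeurIPS*.
- Krzakala, F., Mézard, M., Sausset, F., Sun, Y. and Zdeborová, L. (2012). Statistical-physics-based reconstruction in compressed sensing. *Phys. Rev. X* 2.
- Kudekar, S., Richardson, T. and Urbanke, R. (2011). Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. *IEEE Trans. Inf. Theory* 57.
- Liu, T., Lu, Y., Zhu, B. and Zhao, H. (2023). Clustering high-dimensional data via feature selection. *Biometrics* 79.
- Löffler, M., Wein, A. and Bandeira, A. (2022). Computationally efficient sparse clustering. *Inf. Inference* 11.
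- Ma, C., Wang, W. and Fan, S. (2026). i-IF-Learn: iterative feature selection and unsupervised learning for high-dimensional complex data. arXiv:2603.24025.
- Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43.
- Mao, C., Wein, A. and Zhang, S. (2023). Detection-recovery gap for planted dense cycles. arXiv:2302.06737.
- Mao, C., Wein, A. and Zhang, S. (2024). Information-theoretic thresholds for planted dense cycles. arXiv:2402.00305.
- Mao, S. (2026). The polynomial-time low-degree conjecture is false. arXiv:2607.20318.
- Schramm, T. and Wein, A. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.
- Sohn, Y. and Wein, A. (2025). Sharp phase transitions in estimation with low-degree polynomials. *STOC*.
- Xu, M., Wang, J. and Eldar, Y. (2026). Beyond the flat-spike: adaptive sparse CCA for decaying and unbalanced signals. arXiv:2604.16435.

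## A TECHNICAL DETAILS AND PROOFS

### A.1 Typical Latent Positions

The letters $c,C$ denote positive constants, and all $o(1)$ terms are uniform. Write $\mathcal B(u,t)=\{y:|y-u|\le t\}$. Sample $i$ is *located* at $\theta_i$, a feature $j\in I$ is located at $u_j$, and a null feature is located nowhere. Let $r_0$ be one third of the injectivity radius of $\mathcal M$. Define
$$F(x)=\int_{y\in\mathbb R^d:\,y_1\le x}\psi(\|y\|)^2dy .$$
This is a Lipschitz distribution function with $F(-1)=0$ and
$$F(x)+F(-x)=1.\tag{3}$$

With probability $1-p^{-\omega(1)}$, the following event $\mathcal D$ holds.

**(D1)** We have $|I|=(1+o(1))p\varepsilon$. Every ball of radius $t\in[1/k,2k^3]$ contains $\Theta(t^dm)$ samples and $\Theta(t^ds)$ features.

**(D2)** For all $t$ and all $u,y$ with $|u-y|\le r_0/h$, consider
$$\frac1m\sum_{i:\,\theta_i\in\mathcal B(u,t)}\psi(|\theta_i-y|)^2\qquad\text{and}\qquad\frac1s\sum_{j\in I:\,u_j\in\mathcal B(u,t)}\psi(|u_j-y|)^2 .$$
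Both equal $1+o(1)$ if $t\ge|u-y|+1$. Both equal $F(t-|u-y|)+O(1/|u-y|)+o(1)$ if $|u-y|\ge2$.

To check the expectations, use normal coordinates at $y$. On $\mathcal B(y,1)$ the rescaled volume element is $1+o(1)$. The distance to $u$ has unit gradient and Hessian $O(1/|u-y|)$ there. Since $m,s\ge p^{c_0}$, Bernstein's inequality gives concentration on a $1/\lambda$-net of points and radii, which has polynomial size. Monotonicity in the radius and the Lipschitz property of $\psi$ extend it to all $u,y,t$.

Define $\phi_y\in\mathbb R^n$ by $\phi_y(i)=\psi(|\theta_i-y|)/\sqrt m$. Column $j\in I$ of $M$ is then $M_j=\sigma\phi_{u_j}$. On $\mathcal D$, for a constant $C_1=C_1(\psi,\mathcal M)$,
$$\|\phi_y\|=1+o(1),\qquad\|\phi_y-\phi_{y'}\|\le C_1|y-y'|,\qquad\langle\phi_y,\phi_{y'}\rangle=0\ \text{ if }|y-y'|\ge2.\tag{4}$$
The same holds for the rows of $M$, normalized by $\tau\sqrt s$. We write $\phi_y^R$ for $\phi_y$ with its entries outside $R$ set to zero. By (2), both $\log(p/s)$ and $\log(n/m)$ are of order $\lambda$.

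### A.2 Proof of Theorem 3.1

Here $\Delta\ge\Delta_0:=(1-1/r)/4$. Since $a,b<1$,
$$(m+s)\lambda\le C\Lambda.\tag{5}$$
Fix $\eta\in(0,1/8]$ with $C_1\eta\le\min(\Delta_0/8,\,0.005)$ and $\mathrm{Lip}(F)\,\eta\le\Delta_0/8$. Fix $\rho_1\ge4$ so that the term $O(1/|u-y|)$ in (D2) is at most $\Delta_0/8$ when $|u-y|\ge\rho_1-2$. Put $\rho_0=\rho_1+3$.

Let $\delta=\lambda^{-1/2}$. We write $L_p$ for any factor bounded by $\exp(k^C)$, so $L_p=\lambda^{o(1)}$. A set of samples is *negligible* if its size is at most $L_pm/\lambda$, which is $o(\delta m)$. For a set $R$ of samples and a region $E$, we say:

- $R$ *covers* $E$ if it misses at most $\delta m$ of the samples located in $E$;
- $R$ *lies in* $E$ if at most $\delta m$ of its members are not located in $E$.

We add the word *tightly* when the exceptions are negligible. For features, replace $m$ by $s$. Let $R_u$ and $J_u$ be the samples and features located in $\mathcal B(u,k^3)$.

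The next lemma is proved in Section A.3. It holds for all $R$ and $J$ at once, so it applies to sets computed from the data. Its hypotheses use the tolerance $\delta$, while its conclusions are tight. Hence the factors $L_p$ do not accumulate over rounds.

**Lemma A.1.** *With probability $1-o(1)$, the following holds for all $u$, all $t\le k^3-1$, and all $R,J$ lying in $\mathcal B(u,t)$. Let $P=P_{R,J}$.*

*(a) Outside a negligible set, every $j\in J_u$ has $\|Pz_j\|\le\sigma/k$. Moreover $\mathrm{IF}(P)$ lies tightly in $\mathcal B(u,t+1)$.*

*(b) If $J$ covers $\mathcal B(y,k^{-1/d})$, then $\|P\phi_y-\phi_y^R\|=o(1)$.*

*(c) If $J$ covers $\mathcal B(u,t')$ with $\eta\le t'\le t$, then $\mathrm{IF}(P)$ tightly covers*
$$\{y\in\mathcal B(u,t'+\eta):\|\phi_y^R\|^2\ge a+3\Delta/2\}.$$

*Part (a) also holds for every projection of rank $O(k)$ whose range is supported on samples located in $\mathcal B(u,t)$. All statements hold with samples and features exchanged.*

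We work on this event, on $\mathcal D$, and on the event that all noise entries are at most $\lambda^{2/3}$ in absolute value. The rest of the argument is deterministic.

Call a seed $(R,H)$ *valid at $u$* if:

- $R$ covers $\mathcal B(u,\rho_1+2)$ and lies in $\mathcal B(u,3k)$;
- $H$ covers $\mathcal B(u,\eta)$ and lies in $\mathcal B(u,\rho+1)$.

**Step 1: The initial seeds are valid.** Since $\tau\le1$, exactly the $K$ strong columns are declared strong. Consider the one centered at $o$. Its set $R$ contains every sample in $\mathcal B(o,\rho-1)$ and none outside $\mathcal B(o,\rho)$. There are $O(k)$ pseudo-labels.

Within one group, $\psi(|\theta_i-o|/\rho)$ varies by $o(1)$. The restriction of $\psi$ to $[0,1]$ has a uniformly continuous inverse, so $|\theta_i-o|$ also varies by $o(1)$. As $|R|=O(m)$, it follows that $\|P_0\phi_o-\phi_o\|=o(1)$.

Thus $\|P_0\phi_y\|\ge1-\Delta/8-o(1)$ for $y\in\mathcal B(o,\eta)$, whereas $\sqrt{a+\Delta}\le1-3\Delta/2$. By Lemma A.1(a), $\mathrm{IF}(P_0)$ covers $\mathcal B(o,\eta)$ and lies in $\mathcal B(o,\rho+1)$.

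**Step 2: A valid seed grows.** Let the seed be valid at $u$. By part (a), all sets in Fill and Grow lie in $\mathcal B(u,2k^2)$, and the final ones do so tightly.

During Fill, every $y\in\mathcal B(u,\rho_1+1)$ has $\|\phi_y^R\|^2=1-o(1)$. By part (c), the radius covered by $J$ increases by $\eta$ in each round until it reaches $\rho_1+1$.

By (3), there is $x_0\in(-1,1)$ with
$$F(-x_0)=a+2\Delta,\qquad F(x_0)=b+2\Delta .$$
Suppose that $R$ covers $\mathcal B(u,t)$ and $J$ covers $\mathcal B(u,t+x_0)$, where $t\ge\rho_1$. This holds with $t=\rho_1$ when Grow starts. By (D2), every $y\in\mathcal B(u,t+x_0+\eta)$ has
$$\|\phi_y^R\|^2\ge F(-x_0-\eta)-\Delta/8-o(1)\ge a+3\Delta/2 .$$
Likewise, a sample in $\mathcal B(u,t+\eta)$ has normalized energy on $J$ at least
$$F(x_0-\eta)-\Delta/8-o(1)\ge b+3\Delta/2 .$$
By part (c) and its transpose, one round replaces $t$ by $t+\eta$. After $k^2$ rounds, $R$ and $J$ tightly cover $\mathcal B(u,10k)$.

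**Step 3: New seeds are valid.** Let $P$ be the final projection. Call $j$ *good* if $j\in J_u$ and $\|Pz_j\|\le\sigma/k$. All but negligibly many members of $J$ are good. By part (b), $\|P\phi_y-\phi_y\|=o(1)$ for $y\in\mathcal B(u,9k)$. So for good $j$,
$$\langle w_j,\phi_y\rangle=\langle\phi_{u_j},\phi_y\rangle+o(1)\quad\text{for }y\in\mathcal B(u,9k),\tag{6}$$
$$\|w_j-\phi_{u_j}\|=o(1)\quad\text{if }u_j\in\mathcal B(u,9k).\tag{7}$$

Let $w$ be a new landmark. Among its $s/k$ neighbors in $H$, at least one is good and located at a point $u'\in\mathcal B(u,\rho+1)$. By (7), $\|w-\phi_{u'}\|\le0.03$. We call $u'$ the center of $w$.

A good member $j$ of $H'$ has $\langle w_j,\phi_{u'}\rangle\ge0.4$. By (6) and (4), it is located in $\mathcal B(u',2)$. So $H'$ lies in that ball.

Put $V(w,t)=\{y:\|\phi_y-w\|\le t\}$. By (4),
$$\mathcal B(u',\eta)\subset V(w,0.4)\subset\mathcal B(u',2).$$
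By (7), $H'$ covers $V(w,0.4)$.

It remains to examine $\mathrm{Nb}$. Since $R$ and $J$ lie tightly in $\mathcal B(u,k^3)$, the bound (8) below, which is part of the event of Lemma A.1, gives $\|Z_{R,J}\|^2\le L_p\Lambda/\lambda$. Also $|J|\le L_ps$. Hence for every $B\subset J$, all but negligibly many $i\in R$ satisfy
$$\Big|\sum_{j\in B}Z_{ij}\Big|\le\frac{\tau s}{2k}.$$

Suppose $B$ covers $\mathcal B(u',t)$ and lies in $\mathcal B(u',t')$, where $\eta\le t\le t'\le3k$.

- For a sample outside $\mathcal B(u',t'+1)$, we have $\sum_{j\in B}M_{ij}\le C\delta\tau s$.
- For a sample in $\mathcal B(u',t+1/2)$, some ball of radius $\eta$ inside $\mathcal B(u',t)$ is entirely within distance $3/4$ of it. So $\sum_{j\in B}M_{ij}\ge c\tau s$.

Thus $\mathrm{Nb}(B)$ covers $\mathcal B(u',t+1/2)$ and lies in $\mathcal B(u',t'+1)$. The same holds for sets of samples. Therefore $\mathrm{Nb}^{2k+1}(H')$ covers $\mathcal B(u',k)$ and lies in $\mathcal B(u',2k+3)$. The new seed is valid at $u'$, which is in the same component as $u$.

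**Step 4: The landmarks are few, and they reach every point.** The centers $u',u''$ of distinct landmarks satisfy $\|\phi_{u'}-\phi_{u''}\|\ge0.04$. By (4) they are $0.04/C_1$ apart. So there are $O(h^{-d})=o(n)$ landmarks, and the algorithm ends with an empty queue.

Let $U$ be the union of the sets $V(w,0.2)$ over all landmarks. We claim that if the set $H$ of some seed covers $\mathcal B(y,\eta)$, then $y\in U$. Indeed, by (7), at least $cs$ members $j$ of $H$ have $\|w_j-\phi_y\|\le0.01$. Each is a candidate, so each ends up within $0.1$ of a landmark.

By Step 1, the claim gives $o_l\in U$ for every $l$. If $y_0\in V(w,0.2)$ and $|y-y_0|\le\eta$, then $\mathcal B(y,\eta)\subset V(w,0.4)$, so the claim gives $y\in U$. Each component is connected, and therefore $U=\mathcal M$.

**Step 5: Counting errors.** Every feature in $I$ is located in some $V(w,0.4)$. Each landmark's set $H$ misses at most $\delta s$ features of this region, and each seed's set $H$ contains at most $\delta s$ null features. So
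$$|\hat I\triangle I|=O(\delta sh^{-d})=o(|I|).$$
By (7), each seed records all but $2\delta s$ of its columns with error $o(\sigma)$. Every recorded or missed column has error at most $4\sigma$. This gives $\|\hat M-M\|_F^2=o(\sigma^2|I|)=o(\|M\|_F^2)$.

Finally, every sample is within distance $2$ of a center. Each final set $R$ misses at most $\delta m$ samples that close to its center, and contains at most $\delta m$ samples from other components. So $O(\delta mh^{-d})=o(n)$ labels are wrong. ∎

### A.3 Proof of Lemma A.1

Condition on the latent positions, and assume $\mathcal D$. We use the standard bound
$$\mathbb P\big(\|G\|>\sqrt{N_1}+\sqrt{N_2}+x\big)\le e^{-x^2/2}$$
for an $N_1\times N_2$ standard Gaussian matrix $G$. To treat all $u$ at once, take a $1$-net of $\mathcal M$ and enlarge the radius $k^3$ by one. The net has polynomial size.

**Step 1: Two uniform noise bounds.** A union bound with $x^2=C\lambda(|A|+|B|+1)$ shows that, with probability $1-o(1)$,
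$$\|Z_{R_u\cup A,\,J_u\cup B}\|^2\le L_p(m+s)+C\lambda(|A|+|B|)\quad\text{for all }u,\ A\subset[n],\ B\subset[p].\tag{8}$$
By (5), the right side is at most $C\delta\Lambda$ when $|A|\le\delta m$ and $|B|\le\delta s$. It is at most $L_p\Lambda/\lambda$ when $A$ and $B$ are negligible.

The second bound carries the sharp constant. Let $q=\lceil e^ks/\lambda\rceil$. By (5) and (D1), $|R_u|+q=o(q\sigma^2)$. Also
$$2\log\binom pq+C\lambda\le2q\big(\log(p/s)+\log(e\lambda)\big)+C\lambda=(a+o(1))\,q\sigma^2 .$$
So with probability $1-o(1)$, we have $\|Z_{R_u,B}\|^2\le(a+\Delta/2)q\sigma^2$ for all $u$ and all $B$ of size $q$. Consequently, for every $v$ supported on $R_u$ with $\|v\|\le1$,
$$\#\{j\in[p]:\langle v,z_j\rangle^2>(a+\Delta/2)\sigma^2\}<q.\tag{9}$$

**Step 2: The embedding has low rank and little weight on stray samples.** By (8), $\|Z_{R,J}\|^2\le C\delta\Lambda=o(\Lambda/k^2)$. Each row of $M$ has squared norm at most $2\tau^2s$, so $\|M_{R,J}\|_F^2\le Ck^{3d}\Lambda$. By Weyl's inequality, $P$ has rank at most $Ck^{3d+2}$.

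Let $A=R\setminus R_u$, so $|A|\le\delta m$. The same two bounds give $\|X_{A,J}\|^2\le C\delta\Lambda$. A unit vector $v$ in the range of $P$ has the form $X_{R,J}\beta$ with $\|\beta\|\le k/\sqrt\Lambda$. Write $v=v'+v''$, with $v'$ supported on $R_u$ and $v''$ on $A$. Then
$$\|v''\|^2\le Ck^2\delta .$$
For the additional projections allowed in part (a), $v''=0$.

**Step 3: Proof of (a).** Fix such a $v$. Let $B$ be a set of at most $\delta s$ features, each with $|\langle v'',z_j\rangle|>\sigma/(4k)$. By (8),
$$\frac{|B|\sigma^2}{16k^2}\le\|v''\|^2\,\|Z_{A,B}\|^2\le Ck^2\delta^2\Lambda .$$
Since $\Lambda=\sigma^2s$, this gives $|B|\le Ck^4s/\lambda$. That is smaller than $\lfloor\delta s\rfloor$, so the set of *all* such features is negligible.

For $v'$ we have (9). In addition, (8) gives $\sum_{j\in J_u}\langle v',z_j\rangle^2\le L_p\Lambda/\lambda$. So only negligibly many $j\in J_u$ have $|\langle v',z_j\rangle|>\sigma/(4k)$.

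Take the union of these exceptional sets over a $1/k$-net of the unit sphere in the range of $P$. The net has at most $(3k)^{\mathrm{rank}\,P}\le L_p$ points, so the union is negligible. Outside it,
$$\|Pz_j\|\le\big(\sqrt{a+\Delta/2}+o(1)\big)\sigma\ \text{ for all }j,\qquad\|Pz_j\|\le\sigma/k\ \text{ for }j\in J_u .$$
If $j$ is not located in $\mathcal B(u,t+1)$, then $M_j$ is nonzero on at most $\delta m$ members of $R$. So $\|PM_j\|\le C\sqrt\delta\,\sigma$, and $j$ is not selected unless it is exceptional.

**Step 4: Proof of (b) and (c).** By the definition of $P$,
$$\|(\mathrm{Id}-P)M_{R,J}\|\le\sqrt\Lambda/k+\|Z_{R,J}\|\le2\sqrt\Lambda/k .$$
Let $B$ be the members of $J$ located in $\mathcal B(y,k^{-1/d})$, so $|B|\ge cs/k$. Apply the last bound to the vector $\mathbf 1_B/|B|$. It shows that the average of $\phi^R_{u_j}$ over $B$ is within $C/\sqrt k$ of the range of $P$. By (4), this average is within $C_1k^{-1/d}$ of $\phi_y^R$. Since $P\phi_y=P\phi_y^R$, part (b) follows.

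For $y$ as in (c), there is $y'$ with $|y-y'|\le\eta+o(1)$ and $\mathcal B(y',k^{-1/d})\subset\mathcal B(u,t')$. By (b) and (4), $\phi_y^R$ is within $C_1\eta+o(1)$ of the range of $P$. Hence
$$\|P\phi_y\|\ge\sqrt{a+3\Delta/2}-\Delta/8-o(1)\ge\sqrt{a+\Delta}+\Delta/8-o(1).$$
By (a), a feature located at $y$ is selected unless it is exceptional.

The transposed statements have the same proof, with $\log(n/m)$ and $b$ in place of $\log(p/s)$ and $a$. ∎

### A.4 Proof of Theorem 3.2

Let $\xi=(\theta,I,(u_j)_{j\in I})$ and $W=M/\tau$. Write $\mathsf I$ for mutual information. We have $\mathbb E\|W\|_F^2=(1+o(1))ns$ and
$$\tfrac12\tau_*^2\,ns=p\varepsilon\log(p/s)+n\log(n/m)\asymp(n+p\varepsilon)\lambda .$$
The information passed by a standard Gaussian channel is at most half the expected input energy. So
$$\mathsf I(\xi;X)\le\tfrac12\mathbb E\|M\|_F^2,\qquad \mathsf I(\xi;S)=O(\lambda^2m)=o(n).\tag{10}$$
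The next lemma, proved in Section A.5, says that the first bound is nearly attained below the threshold.

**Lemma A.2.** *If $\tau^2=r\tau_*^2$ with a fixed $r\in(0,1)$, then*
$$\tfrac12\mathbb E\|M\|_F^2-\mathsf I(\xi;X\mid\ell)=O\big((n+p\varepsilon)/\lambda\big).$$

**Step 1: The mean matrix.** Let $e(t)$ be the minimum mean squared error for $W$ given $(\sqrt tW+Z,\,S,\,\ell)$. It is nonincreasing and at most $\mathbb E\|W\|_F^2$. The formula of Guo et al. (2005) states that
$$\mathsf I(\xi;\sqrt tW+Z\mid S,\ell)=\tfrac12\int_0^te(t')\,dt' .$$
Conditioning on $S$ lowers the information by at most $\mathsf I(\xi;S)$. So for $r'\in(r,1)$, Lemma A.2 and (10) give
$$\int_0^{r'\tau_*^2}\big(\mathbb E\|W\|_F^2-e(t)\big)\,dt=o(\tau_*^2ns).$$
The integrand is nonnegative and nondecreasing, so it is $o(ns)$ for $t\le r\tau_*^2$. This proves part 1.

**Step 2: The features.** Let $m=O(s)$, so that $\tau^2m=O(\lambda)$. Draw $(M',I')$ from the posterior given $(X,S)$. By part 1,
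$$\mathbb E\langle M,M'\rangle=\mathbb E\big\|\mathbb E[M\mid X,S]\big\|_F^2=o(\tau^2ns).$$
By exchangeability of the columns, $\mathbb E[\langle M_j,M_j'\rangle\mid j\in I]=o(\lambda)$. These inner products are nonnegative. Put $t_0=\frac12\log(1/\varepsilon)\ge c_0\lambda/2$. Markov's inequality gives
$$\mathbb P\big(\langle M_j,M_j'\rangle>t_0\mid j\in I\big)=o(1).$$

Let $\nu$ be the law of $M_j$ given $j\in I$, $S$ and the other columns of $X$. By Bayes' rule, the conditional probability that $j\in I'$ and $\langle M_j,M_j'\rangle\le t_0$ is at most
$$\frac{\varepsilon}{1-\varepsilon}\int_{\langle v,M_j\rangle\le t_0}e^{\langle v,x_j\rangle-\|v\|^2/2}\,\nu(dv).$$
The noise $z_j$ is independent of $(M_j,\nu)$. Averaging over it turns the integrand into $e^{\langle v,M_j\rangle}$, so the bound has mean at most $\sqrt\varepsilon/(1-\varepsilon)$. Thus $\mathbb P(j\in I'\mid j\in I)=o(1)$.

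With $\pi_j=\mathbb P(j\in I\mid X,S)$, this says that $\mathbb E\pi_j^2=o(\varepsilon)$. Therefore
$$\mathbb E|\hat I\triangle I|\ge\sum_j\mathbb E\,\pi_j(1-\pi_j)=(1-o(1))p\varepsilon .$$

**Step 3: The labels.** Let $s=O(m)$, so that $p\varepsilon=O(n)$. At $\tau^2=r\tau_*^2$, Lemma A.2 and (10) give
$$\mathsf I(\ell;X,S)\le\mathsf I(\xi;X)-\mathsf I(\xi;X\mid\ell)+\mathsf I(\xi;S)=o(n).$$
By data processing, the same holds for smaller $\tau$.

Fix $\gamma>0$, and consider the event $\mathrm{Err}(\hat\ell,\ell)<1-\max_l\mathrm{vol}(\mathcal M_l)-\gamma$. If $\hat\ell$ were independent of $\ell$, Hoeffding's inequality would bound its probability by $K!\,e^{-2\gamma^2n}$. By data processing for relative entropy, its actual probability is at most
$$\frac{o(n)+\log2}{2\gamma^2n-\log K!}\to0 .\qquad∎$$

### A.5 Proof of Lemma A.2

We reveal $\xi$ along a moving front and add up the information gained. A *node* is a sample or a feature.

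**Step 1: The order of revelation.** Cover $\mathcal M$ by a fixed finite list of geodesic balls of unscaled radius $r_0$. Let $g(y)$ be the rescaled distance from $y$ to the center of the first ball containing it. Call $y$ *regular* if its rescaled distance from all the centers and bounding spheres exceeds $\lambda$. The other points have volume $O(\lambda h)$.

Let $a_*,b_*$ be the values of (1) at $\tau=\tau_*$, so $a_*+b_*=1$. Choose $x_0$ as follows:

- if $b_*\ge\sqrt r$, put $x_0=2$;
- otherwise, if $a_*\ge\sqrt r$, put $x_0=-2$;
- otherwise take $F(-x_0)=a_*$, so that $F(x_0)=b_*$ by (3).

Reveal the position of sample $i$ at time $T_i=2\lfloor\lambda g(\theta_i)\rfloor$. Reveal a feature $j\in I$ and its center at time $T_j=2\lfloor\lambda(g(u_j)-x_0)\rfloor+1$. Null features have time $\infty$. Let $\mathcal F_t$ consist of $\ell$ and everything revealed by time $t$. The chain rule gives
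$$\mathsf I(\xi;X\mid\ell)=\sum_t\mathsf I(\mathcal F_t;X\mid\mathcal F_{t-1}).$$

**Step 2: One term of the chain rule.** Let $t$ be odd, and condition on $\mathcal F_{t-1}$. For an unrevealed feature $j$, let $y_j$ be its column restricted to the revealed samples. If $j$ is located at $u$, then $y_j\sim N(v_u,\mathrm{Id})$, where $v_u$ is the corresponding restriction of $\sigma\phi_u$. If $j$ is null, its mean is zero. The pairs (state of $j$, $y_j$) are conditionally independent over $j$.

Let $\pi$ be the conditional law of the state. The density of $y_j$ with respect to the standard Gaussian law is
$$\mathcal L(y)=\int e^{\langle v_{u'},y\rangle-\|v_{u'}\|^2/2}\,\pi(du').$$
So the relative entropy of $N(v_u,\mathrm{Id})$ with respect to the law of $y_j$ is
$$\tfrac12\|v_u\|^2-\zeta,\qquad\text{where }\ \zeta=\mathbb E_z\log\mathcal L(v_u+z).$$
We call $\zeta$ the *deficit* of the feature. It is at most $\frac12\|v_u\|^2$.

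Keep only the data $(y_j)$, and drop the nonnegative contributions of the outcomes $T_j>t$. This gives
$$\mathsf I(\mathcal F_t;X\mid\mathcal F_{t-1})\ge\mathbb E\sum_{j:\,T_j=t}\big(\tfrac12\|v_{u_j}\|^2-\zeta_j\big).$$
The same bound holds for samples at even times.

Now sum over $t$. Each $M_{ij}^2$ is counted exactly once, at the later of the times $T_i$ and $T_j$. Hence the left side of the lemma is at most the expected sum of all deficits.

**Step 3: Typical deficits are polynomially small.** Assume $\mathcal D$, and let a feature be located at a regular point $u$. The samples revealed before it satisfy $g(\theta_i)\le g(u)-x_0+1/\lambda$. If $x_0=2$, then $v_u=0$ and the deficit is at most zero. In the other two cases $\tau^2m=O(\lambda)$, and (D2) gives
$$\tfrac12\|v_u\|^2\le\tfrac12\big(F(-x_0)+o(1)\big)\tau^2m\le(\sqrt r+o(1))\log(p/s).$$

Let $A$ be the revealed samples in $\mathcal B(u,1)$. Apply Jensen's inequality to the noise outside $A$. After this averaging, every state not located in $\mathcal B(u,2)$ has likelihood ratio one. Therefore
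$$\zeta\le\mathbb E\log\Big(1+\pi(\mathcal B(u,2))\,e^{\|v_u\|^2/2+G}\Big),\qquad G=\sup_{u'\in\mathcal B(u,2)}\sum_{i\in A}v_{u'}(i)z_i .$$
Here $\pi(\mathcal B(u,2))\le Cs/p$, so $\zeta\le\mathbb E\log(1+e^{G-c\lambda})$.

By (4), the Gaussian process defining $G$ has standard deviation and Lipschitz constant $O(\sqrt\lambda)$, on a bounded set of dimension $d$. Dudley's bound gives $\mathbb EG=O(\sqrt\lambda)$. Gaussian concentration gives $\mathbb P(G>\mathbb EG+x)\le e^{-x^2/(C\lambda)}$. Splitting at $G=c\lambda/2$, we obtain $\zeta\le p^{-c'}$ for a constant $c'>0$.

For a sample at a regular point, the argument is the same with $F(x_0)$ and $\log(n/m)$. The only change concerns $\pi$. Provided $\mathbb P(T_i\ge t\mid\ell_i)\ge\lambda^{-2}$ at its time $t$, we have $\pi(\mathcal B(u,2))\le C\lambda^2m/n$, which is enough. This proviso fails with probability at most $\lambda^{-2}$.

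**Step 4: Summing.** The nodes treated in Step 3 contribute $O(p^{-c'}(n+p\varepsilon))$. The remaining samples and influential features form an expected fraction $O(\lambda^{-2})$ of each. Bounding their deficits by half their energy gives
$$O(\tau^2ns/\lambda^2)=O\big((n+p\varepsilon)/\lambda\big).$$
The complement of $\mathcal D$ contributes $o(1)$, because all energies are polynomially bounded. ∎

### A.6 Proof of Theorem 3.3

**Part 1.** Fix $r'\in(1,r)$, and introduce auxiliary strong features $S$ of width $\rho_0(r',\psi,\mathcal M)$. Let $e_0(t)$ and $e_1(t)$ be the minimum mean squared errors for $W$ from $\sqrt tW+Z$, without and with $S$.

Theorem 3.1 gives $e_1(r'\tau_*^2)=o(ns)$. To pass from probability to expectation, project the estimate onto the Frobenius ball of radius $\sqrt{2ns}$, which contains $W$ on $\mathcal D$.

We have $e_0\ge e_1$, and the formula of Guo et al. gives
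$$\int_0^{r\tau_*^2}(e_0-e_1)\,dt\le2\,\mathsf I(\xi;S)=o(n).$$
By monotonicity, $e_0(t)=o(ns)$ for $t\ge r\tau_*^2$. Now select the columns of $\mathbb E[M\mid X]$ whose norm exceeds $\sigma/2$. On $\mathcal D$, each mistake costs at least $\sigma^2/5$ in squared error. So there are $o(p\varepsilon)$ mistakes with probability $1-o(1)$.

**Part 2.** We convert edges to Gaussians as in Ma and Wu (2015) and Brennan et al. (2018). We then mix rows linearly within each part, as in Brennan and Bresler (2020), using a mixing matrix built from the geometry.

**Step 1: The instance.** Take $k_1=\lceil m\rceil$ parts of size $N=\lceil mp^{c/2}\rceil$. Take $N_2=\lceil p^{1+c}\rceil$ and $k_2=\lceil\varepsilon N_2\rceil$. These parameters are covered by Hypothesis PC.

Keep the first $p$ right vertices, and let $I$ be the planted ones among them. For a two-color urn of size $N_2$, drawing $p$ times with and without replacement differ by $O(p/N_2)$ in total variation (Diaconis and Freedman, 1980). So up to an $o(1)$ error, each $j$ belongs to $I$ independently with probability $\varepsilon$.

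Let $\mu=1/\lambda$, and let $f_\mu$ be the density of $N(\mu,1)$. Replace each edge by a draw from $f_\mu$. Replace each non-edge by a draw from the density proportional to $(2f_0-f_\mu)_+$, using rejection sampling. The negative part of $2f_0-f_\mu$ has mass $e^{-\Omega(\lambda^2)}$. So under the alternative, up to an $o(1)$ error in total variation, we obtain
$$Y_{g,l,j}=\mu\,\mathbf 1\{l=l_g,\ j\in I\}+N(0,1)$$
with independent noise. Here $l_g\in[N]$ is the planted vertex in part $g$.

**Step 2: Adding the geometry.** Assign the $n$ samples to the parts, at most $\lceil n/m\rceil$ to each. Draw independent uniform points $u_j$ for $j\in[p]$, and $\theta_{il}$ for $i\in[n]$ and $l\in[N]$. For each part $g$ and feature $j$, form the matrix
$$A_{il}=(\tau/\mu)\,\psi(|\theta_{il}-u_j|),\qquad i\text{ assigned to }g,\quad l\in[N].$$
By Chernoff's bound, with probability $1-o(1)$ all these matrices have $O(\lambda)$ nonzero entries in each column and $O(Nh^d+\lambda)$ in each row. Then
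$$\|A\|^2\le C\tau^2\lambda^3\,(p^{c/2}m^2/n+\lambda)\le1 .$$
Define the corresponding block of column $j$ of $X$ as
$$AY_{g,\cdot,j}+(\mathrm{Id}-AA^{\top})^{1/2}z,$$
with fresh standard Gaussian $z$. Its noise is standard, and its mean is $\tau\psi(|\theta_{i,l_g}-u_j|)\mathbf 1\{j\in I\}$. This is our model, with the independent uniform positions $\theta_i=\theta_{i,l_g}$.

**Step 3: The test.** Run the supposed estimator on $X$. Declare the graph planted if $|\hat I|\ge p\varepsilon/2$ and at least $k_1$ left vertices are each adjacent to at least three quarters of $\hat I$.

Under the alternative this holds with probability $1-o(1)$, because $|\hat I\triangle I|\le|I|/10$. Under the null, Hoeffding's inequality and a union bound over subgraphs bound its probability by
$$\sum_{q\ge p\varepsilon/2}(k_1N)^{k_1}\,p^{q}\,e^{-k_1q/8}=o(1).$$
This contradicts Hypothesis PC. ∎

### A.7 Proof of Theorem 3.4

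In this section $X,M,Z$ include the strong columns, and $\|\cdot\|$ is the $L^2$ norm. Let $V_0$ be the one or two nodes on which $\chi$ depends. In all three cases $\chi\ge0$ and $\|\chi\|^2=O(\operatorname{Var}\chi)$.

View a multi-index $\alpha$ on the entries as a bipartite multigraph, with vertex set $V(\alpha)$ and $|\alpha|$ edges. Call it *rooted* if each of its components meets $V_0$.

Call a sample or a non-strong feature *remote* if it is null, or is located farther than $D+\rho$ from every $o_l$. Since $Dh\to0$, a uniform point is that far away with probability $1-o(1)$. Let $E_\alpha$ be the event that all samples and non-strong features in $V_0\cup V(\alpha)$ are remote. Put $\chi'=\chi\mathbf 1_{E_0}$, so that $\|\chi-\chi'\|=o(\|\chi\|)$.

**Step 1: A dual certificate.** Define numbers $\beta_\gamma$, for $|\gamma|\le D$, recursively by
$$\mathbb E[\chi'M^\gamma]=\sum_{\alpha\le\gamma}\binom\gamma\alpha\beta_\alpha\,\mathbb E[M^{\gamma-\alpha}\mid E_\alpha].\tag{11}$$
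With $\mathrm{He}_\alpha$ the monic Hermite polynomials, put
$$Y=\sum_{|\alpha|\le D}\frac{\beta_\alpha}{\alpha!}\,\frac{\mathbf 1_{E_\alpha}}{\mathbb P(E_\alpha)}\,\mathrm{He}_\alpha(Z).$$
We have $\mathrm{He}_\gamma(M+Z)=\sum_{\alpha\le\gamma}\binom\gamma\alpha M^{\gamma-\alpha}\mathrm{He}_\alpha(Z)$. So (11) says that $\mathbb E[Yf(X)]=\mathbb E[\chi'f(X)]$ for every polynomial $f$ of degree at most $D$. If $\Pi$ is the projection onto these polynomials, then
$$\|\Pi\chi-\mathbb E\chi\|\le\|\chi-\chi'\|+\|Y-\mathbb E\chi\|.\tag{12}$$

**Step 2: Vanishing coefficients.** We show by induction on $|\gamma|$ that $\beta_\gamma=0$ unless $\gamma$ is rooted and contains no strong column.

Suppose $\gamma=\gamma_1+\gamma_2$, where $\gamma_2\ne0$ is the union of the components that miss $V_0$. Among $\alpha<\gamma$, only $\alpha\le\gamma_1$ contribute to (11). By independence and (11) for $\gamma_1$, their sum is $\mathbb E[\chi'M^{\gamma_1}]\,\mathbb E[M^{\gamma_2}]$. This equals the left side, so $\beta_\gamma=0$.

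Suppose next that $\gamma$ is rooted and contains a strong column. Let $\alpha<\gamma$ contain none. Take a shortest path in $\gamma$ from $V_0\cup V(\alpha)$ to a strong column. It has at most $D$ edges, all in $\gamma-\alpha$. If the entries of $M$ along it are nonzero, its first vertex is located within $D+\rho$ of some $o_l$. So $M^{\gamma-\alpha}=0$ on $E_\alpha$. The case $\alpha=0$ shows that the left side of (11) vanishes too. Hence $\beta_\gamma=0$.

**Step 3: The remaining coefficients.** Let $\gamma$ be rooted, with no strong column. Suppose it has $g$ edges, and has $g_1$ samples and $g_2$ features outside $V_0$. Then $g_1+g_2\le g$. Put
$$\omega_\gamma=(\tau\psi(0))^g\,(Cm/n)^{g_1}(Cs/p)^{g_2}.$$
Expose the new vertices along a spanning forest. For the monomial to be nonzero, each must be located within distance one of its parent. So for rooted $\alpha\le\gamma$,
$$0\le\mathbb E[\chi'M^\gamma]\le\omega_\gamma\,\mathbb E\chi,\qquad0\le\mathbb E[M^{\gamma-\alpha}\mid E_\alpha]\le\omega_\gamma/\omega_\alpha .$$
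Since $1+\sum_{l<g}\binom gl(l+1)^l\le(g+1)^g$, induction in (11) gives
$$|\beta_\gamma|\le(g+1)^g\,\omega_\gamma\,\mathbb E\chi .$$

There are at most $n^{g_1}p^{g_2}(g+2)^{2g}$ such multigraphs, and $\mathbb P(E_\gamma)\ge2^{-g-2}$. By orthogonality, the terms of $Y$ with $\alpha\ne0$ have total squared norm
$$\sum_{\alpha\ne0}\frac{\beta_\alpha^2}{\alpha!\,\mathbb P(E_\alpha)}\le(\mathbb E\chi)^2\sum_{g=1}^D\Big(CD^4\tau^2\max\big(1,\tfrac{m^2}n,\tfrac{s^2}p\big)\Big)^g=o(\|\chi\|^2).$$
The term $\alpha=0$ is $\mathbb E[\chi']\,\mathbf 1_{E_0}/\mathbb P(E_0)$, which is within $o(\|\chi\|)$ of $\mathbb E\chi$.

By (12), $\|\Pi\chi-\mathbb E\chi\|^2=o(\operatorname{Var}\chi)$. The smallest mean squared error of a polynomial of degree at most $D$ is $\operatorname{Var}\chi-\|\Pi\chi-\mathbb E\chi\|^2$, and the theorem follows. ∎
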